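\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\rrr}{\mathsf{r}}
\newcommand{\sss}{\mathsf{s}}
\newcommand{\LLL}{\mathsf{L}}
\newcommand{\EE}{\mathsf{E}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\ww}{\mathbf{w}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\DE}{\Delta_{\mathsf{Enc}}}
\newcommand{\DM}{\Delta_{\mathsf{Mult}}}

\newtheorem{thm}{\bf Theorem}
\newtheorem{lem}{\bf Lemma}
\newtheorem{asm}{\bf Assumption}
\newtheorem{rem}{\bf Remark}
\newtheorem{cor}{\bf Corollary}

\begin{document}

\title{A Short Proof that Linear Controllers with Output Re-Encryption
Can Run over Encrypted Data Indefinitely}
\author{Claude}
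\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Kim, Shim, and Han:
a linear controller with rational coefficients can run over encrypted data
indefinitely, with arbitrarily small output error, when only its output is
re-encrypted. As in their work, the closed loop is assumed to be bounded and
stable under small perturbations, and each encryption or multiplication is
assumed to add a bounded error. The integer state matrix is read off from a
basis of one lattice, so no observable decomposition, pole placement, or
Jordan form is needed. A single induction then compares the ciphertexts
directly with the given controller. The proof covers nonlinear plants,
encrypted controller matrices, and a modulus sized for the output alone,
and it applies to all parameters allowed by the original theorem.
\end{abstract}

\section{Introduction}

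Homomorphic encryption lets a networked controller compute on signals that
it cannot read \cite{Kogiso15}. The resulting field of encrypted control is
surveyed in \cite{Tutorial}.

Dynamic controllers, however, pose a particular difficulty. Every
multiplication by a non-integer state matrix adds digits to the state, and
these digits cannot be discarded by additions and multiplications alone.
Early remedies were bootstrapping \cite{Kim16} and periodic reset
\cite{Murguia20}, and it was noticed in \cite{Cheon18} that an integer state
matrix needs neither. Kim, Shim, and Han \cite{KSH} then showed that the state
matrix can always be made integer if the actuator re-encrypts the controller
output and sends it back. Their main result \cite[Theorem~2]{KSH} says that,
under closed-loop stability, the encrypted controller stays as close as
desired to the given one for all time. Its proof builds the integer matrix by
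Kalman decomposition, pole placement, and the real Jordan form. It then
passes through controllers over $\R$, over $\Z$, and over $\Z_q$, using eight
preparatory statements in all.

Later work has simplified parts of this argument or treated other settings.
For linear plants, the controller is rewritten in terms of past inputs and
outputs in \cite{Teranishi24,Lee25}. The analysis in \cite{Lee25} uses a
deadbeat observer and two inductions, and assumes a minimal controller and
exact decryption. Encryption errors are treated directly in \cite{Jang24},
for a linear plant, a state matrix that is already integer, and a modulus
that covers the state. Nonlinear controllers are considered in \cite{Hong25},
without quantization. The closest work on the conversion is \cite{Kim23},
which replaces pole placement by bases adapted to a chain of subspaces,
starting from an observable controller with independent outputs. For the
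closed-loop error it refers back to \cite{KSH,Tutorial}.

In this paper, we prove \cite[Theorem~2]{KSH} in its original generality from
two short lemmas and one induction. There are two simplifications.
\begin{itemize}
\item The conversion is obtained from a lattice of row vectors that the
state matrix maps into itself, up to combinations of the outputs. Any basis
of this lattice gives an integer state matrix. Unobservable modes and
multiple or dependent outputs need no separate treatment.
\item The errors are measured by one distance between a ciphertext and a real
vector. At each step we move the residual into the perturbation of the
\emph{given} controller, which resets the distance for the state to zero.
No intermediate controller has to be defined, shown to be stable, or shown to
be equivalent to another.
\end{itemize}
The only outside facts used in the proof are the Cayley--Hamilton theorem,
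Euclid's algorithm, and the existence of a right inverse for a matrix of full
row rank.

The encrypted controller, its choice of modulus, and the view of encryption
errors as perturbations all belong to \cite{KSH}. Inductions based on
causality are used in \cite{KSH,Lee25,Hong25}. The generators of our lattice
come from the classical observer form \cite{Kailath}, and our distance is a
rescaling of the usual measure of ciphertext noise on the torus
\cite{Chillotti16}. What we contribute is the proof assembled from them.

Section~\ref{sec:pre} fixes the setting, and Section~\ref{sec:main} contains
the proof. An example of the conversion follows in Section~\ref{sec:example},
and Section~\ref{sec:conclusion} closes the paper.

{\it Notation:}
We write $\N=\{1,2,\dots\}$, $\N_0=\N\cup\{0\}$, and
$\Z_q=\{0,\dots,q-1\}$, and $\equiv$ means congruence modulo $q$.
Rounding to a nearest integer is written $\lceil\cdot\rfloor$.
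Scalar operations and inequalities act on each entry of a vector or matrix.
The symbol $\|\cdot\|$ stands for the infinity norm and its induced norm,
and $[a;b]$ stacks $a$ on top of $b$.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

\subsection{Homomorphic Encryption}

We use the model of \cite{KSH}. Signals are encrypted by
$\Enc:\Z_q\to\CC$ and decrypted by $\Dec:\CC\to\Z_q$, and multipliers are
encrypted by a second algorithm $\Enc'$. There are operations $+$ and
$\cdot$ on ciphertexts and constants $\DE,\DM\ge0$ such that, for all
$b\in\Z_q$ and $\cc,\cc_1,\cc_2\in\CC$,
\begin{enumerate}
\item[H1:] $\Dec(\Enc(b))\equiv b+\Delta$ with $|\Delta|\le\DE$,
\item[H2:] $\Dec(\cc_1+\cc_2)\equiv\Dec(\cc_1)+\Dec(\cc_2)$,
\item[H3:] $\Dec(b\cdot\cc)\equiv b\,\Dec(\cc)$,
\item[H4:] $\Dec(\Enc'(b)\cdot\cc)\equiv b\,\Dec(\cc)+\Delta$ with
$|\Delta|\le\DM$.
\end{enumerate}
The integer $\Delta$ may change from one use to the next.\footnote{As in
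\cite{KSH}, the bounds are taken to hold for every outcome of the random
choices, and $\DE$ and $\DM$ are treated as fixed when the other parameters
vary.} Matrix products are formed from $+$ and $\cdot$ by the usual rule.
For an integer matrix $K$ with $k$ columns and $\cc\in\CC^k$, H2 and H4 give
\begin{equation}\label{eq:matmult}
\begin{gathered}
\Dec(\Enc'(K\bmod q)\cdot\cc)\equiv K\,\Dec(\cc)+\Delta,\\
\|\Delta\|\le k\DM.
\end{gathered}
\end{equation}

\subsection{Problem Formulation}

The plant is
\begin{equation}\label{eq:plant}
\dot x_p=f(x_p,u_p),\qquad y_p=h(x_p),
\end{equation}
with a fixed initial state and unique solutions. Its output is sampled as
$y(t)=y_p(tT_s)$, $t\in\N_0$, and its input is held at $u(t)\in\R^m$ on
$[tT_s,(t+1)T_s)$. We stack $y(t)$ and the reference $r(t)$ into
$w(t):=[y(t);r(t)]\in\R^p$. The given controller is\footnote{Our $G$ and $J$
are the matrices $[G,P]$ and $[J,Q]$ of \cite{KSH}.}
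\begin{equation}\label{eq:given}
\begin{aligned}
x(t+1)&=Fx(t)+Gw(t)+e_x(t),\quad x(0)=x_0+e_0,\\
u(t)&=Hx(t)+Jw(t)+e_u(t),
\end{aligned}
\end{equation}
where $x(t)\in\R^n$, the matrices $F,G,H,J$ are rational, and $e_0,e_x,e_u$
are perturbations. Let $w',x',u'$ be the closed-loop signals when the
perturbations are zero. They are assumed to have known bounds
\begin{gather}
\|[w'(t);x'(t);u'(t)]\|\le M,\label{eq:M}\\
u^{\min}\le u'(t)\le u^{\max},\label{eq:range}
\end{gather}
for all $t\in\N_0$. Of the stability assumption in \cite{KSH}, we need only
the part that concerns the sampled signals.

\begin{asm}\label{asm}
For each $\epsilon>0$ there is $\eta(\epsilon)>0$ with the following
property. Whenever $e_0$ and all $e_x(t)$ and $e_u(t)$ have norm at most
$\eta(\epsilon)$, the loop of \eqref{eq:plant} and \eqref{eq:given} satisfies
$$\|[w(t);x(t);u(t)]-[w'(t);x'(t);u'(t)]\|\le\epsilon$$
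for all $t\in\N_0$.\hfill$\square$
\end{asm}

Given $\epsilon>0$, the task is to run a controller over ciphertexts so that
the plant input obeys $\|u(t)-u'(t)\|\le\epsilon$ for all $t\in\N_0$. The
actuator may decrypt the controller output and return it re-encrypted. The
controller state is never decrypted or reset.

\section{Main Result}\label{sec:main}

We first find an integer state matrix and then bound the error of each
encrypted operation. The theorem follows from these two facts.

\subsection{Conversion of State Matrix by a Lattice Basis}

A \emph{conversion} of \eqref{eq:given} consists of an integer matrix $F'$
and real matrices $T,H',R$, where $T\in\R^{n'\times n}$ has rank $n'$ and
\begin{equation}\label{eq:conversion}
TF=F'T+RH,\qquad H=H'T.
\end{equation}
These are the conditions of \cite[Lemma~1]{KSH}. With $S:=[TG-RJ,\,R]$, they
imply that, for all vectors $x$, $w$, and $v$,
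\begin{equation}\label{eq:identity}
F'Tx+S[w;v]=T(Fx+Gw)+R(v-Hx-Jw).
\end{equation}
Thus $Tx$ can be updated with the integer matrix $F'$ when the output is
supplied as $v$. The next lemma provides a conversion.

\begin{lem}\label{lem:conversion}
Every rational pair $(F,H)$ has a conversion in which $T$ and $R$ are
rational and $H'$ is integer.\footnote{If $H=0$, then $n'=0$. The state and
the terms that involve it are then absent.}\hfill$\square$
\end{lem}

{\it Proof:}
Write $\det(\lambda I-F)=\lambda^n+c_1\lambda^{n-1}+\dots+c_n$, and set
$$H_0:=H,\qquad H_k:=H_{k-1}F+c_kH,\quad k=1,\dots,n.$$
By the Cayley--Hamilton theorem, $H_n=0$. Let $\Lambda$ be the set of integer
combinations of the rows of $[H_0;\dots;H_{n-1}]$. This matrix is rational,
so Euclid's algorithm brings it to row echelon form by swapping rows and
adding integer multiples of one row to another. These steps preserve
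$\Lambda$. Let $T$ consist of the resulting nonzero rows, which are
independent and generate $\Lambda$.

Since $H_{k-1}F=H_k-c_kH$, each row of $TF$ is an element of $\Lambda$ plus a
rational combination of the rows of $H$. That is, $TF=F'T+RH$ with $F'$
integer and $R$ rational. The rows of $H$ lie in $\Lambda$, so $H=H'T$ with
$H'$ integer.\hfill$\blacksquare$

\begin{rem}
Although \eqref{eq:given} is rational, the same generators also give a
conversion for real $(F,H)$. Scan the rows of $H_{n-1},\dots,H_0$ in this
order, and put in $T$ each row that is not a linear combination of earlier
ones. Then $H=H'T$ and $TF=NT+RH$ with $N$ strictly lower triangular.
A real change of basis takes $N$ to its Jordan form, whose entries are $0$
and $1$. This variant is not needed below.\hfill$\square$
\end{rem}

\subsection{Distance between Ciphertexts and Real Vectors}

Fix $\LLL$ with $1/\LLL\in\N$. A real vector $\xi$ and a real matrix $K$ are
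encrypted with step sizes $a,s>0$ as
\begin{align*}
\EE_a(\xi)&:=\Enc\big(\lceil\xi/a\rfloor/\LLL\bmod q\big),\\
\EE'_s(K)&:=\Enc'\big(\lceil K/s\rfloor\bmod q\big).
\end{align*}
A ciphertext determines its message only modulo $q$. We therefore compare
$\cc\in\CC^k$ with $\xi\in\R^k$ through the nearest representative:
$$d_a(\cc,\xi):=\min\{\|\LLL a\mu-\xi\|:\mu\in\Z^k,\ \mu\equiv\Dec(\cc)\}.$$
This is the distance from $\xi$ to a set, so moving $\xi$ by $e$ changes it
by at most $\|e\|$. The following rules hold however small $q$ is.

\begin{lem}\label{lem:rules}
Under H1, H2, and H4,
\begin{enumerate}
\item[(a)] $d_a(\EE_a(\xi),\xi)\le a(\frac12+\LLL\DE)$;
\item[(b)] $d_a(\cc_1+\cc_2,\xi_1+\xi_2)\le d_a(\cc_1,\xi_1)+d_a(\cc_2,\xi_2)$;
\item[(c)] if $d_a(\cc,\xi)\le\delta$ and $K$ has $k$ columns, then
\begin{multline*}
d_{as}(\EE'_s(K)\cdot\cc,K\xi)\\
\le\|K\|\delta+\tfrac{k}{2}s(\|\xi\|+\delta)+k\LLL as\DM,
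\end{multline*}
and the middle term can be omitted if $K/s$ is integer.\hfill$\square$
\end{enumerate}
\end{lem}

{\it Proof:}
For (a), use the representative $\lceil\xi/a\rfloor/\LLL+\Delta$ given by H1.
For (b), add the two nearest representatives and use H2. For (c), take
$\mu\equiv\Dec(\cc)$ with $\LLL a\mu=\xi+e$ and $\|e\|\le\delta$.
By \eqref{eq:matmult}, the product has a representative
$\mu^+=\lceil K/s\rfloor\mu+\Delta$ with $\|\Delta\|\le k\DM$, and
$$\LLL as\mu^+-K\xi=Ke+(s\lceil K/s\rfloor-K)(\xi+e)+\LLL as\Delta.$$
The matrix $s\lceil K/s\rfloor-K$ has norm at most $ks/2$, and it is zero if
$K/s$ is integer.\hfill$\blacksquare$

\subsection{Controller over Encrypted Data}

We now recall the controller of \cite{KSH}. Fix $\epsilon>0$ and \emph{any}
conversion, whether or not it comes from Lemma~\ref{lem:conversion}.
The quantization steps $\rrr_1,\rrr_2>0$ are arbitrary, and the scale factors
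satisfy
\begin{equation}\label{eq:scales}
1/\LLL,\ 1/\sss_1,\ 1/\sss_2\in\N,\qquad J/(\sss_1\sss_2)\in\Z^{m\times p}.
\end{equation}
The modulus $q$ and an integer translate $U$ of $\Z_q^m$ are chosen so that,
for $\mu\in\Z^m$,
\begin{equation}\label{eq:U}
u^{\min}-\epsilon\le\LLL\rrr_1\sss_1\sss_2\,\mu\le u^{\max}+\epsilon
\quad\Longrightarrow\quad\mu\in U.
\end{equation}
Such a $U$ exists whenever
$\LLL\rrr_1\sss_1\sss_2\,q>\|u^{\max}-u^{\min}\|+2\epsilon$.
We write $\mu\bmod U$ for the unique element of $U$ congruent to $\mu$.

The controller receives $\ww(t):=\EE_{\rrr_1}(w(t))$ and computes
\begin{subequations}\label{eq:encrypted}
\begin{equation}
\begin{aligned}
\zz(t+1)&=\EE'_1(F')\cdot\zz(t)+\EE'_{\sss_1}(S)\cdot[\ww(t);\vv(t)],\\
\uu(t)&=\EE'_{\sss_2}(H')\cdot\zz(t)+\EE'_{\sss_1\sss_2}(J)\cdot\ww(t),
\end{aligned}
\end{equation}
from $\zz(0):=\EE_{\rrr_1\sss_1}(Tx_0)$, with the matrices encrypted once in
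advance. The actuator decodes $\uu(t)$, drives the plant with $u(t)$, and
returns $\vv(t)$, where
\begin{equation}
\begin{gathered}
v(t):=\LLL\rrr_1\sss_1\sss_2\,(\Dec(\uu(t))\bmod U),\\
u(t):=\rrr_2\lceil v(t)/\rrr_2\rfloor,\qquad\vv(t):=\EE_{\rrr_1}(v(t)).
\end{gathered}
\end{equation}
\end{subequations}

Let $T'$ satisfy $TT'=I$. The error allowed in one step is, as in \cite{KSH},
$$\theta(\epsilon):=\frac{\eta(\epsilon)}{\max\{1,\|T'\|(1+\|R\|)\}}.$$
The errors committed in one step will be bounded by
\begin{align*}
\rho&:=\rrr_1(\tfrac12+\LLL\DE),\\
\gamma_u&:=\|J\|\rho+\tfrac{n'}{2}\sss_2\|T\|(M+\epsilon)\\
&\qquad+(n'+p)\LLL\rrr_1\sss_1\sss_2\DM,\\
\gamma_z&:=\|S\|\rho+\tfrac{p+m}{2}\sss_1(M+\epsilon+\rho)\\
&\qquad+(n'+p+m)\LLL\rrr_1\sss_1\DM,
\end{align*}
for the inputs, the output, and the state, respectively. The function
\begin{equation}\label{eq:gamma}
\gamma(\LLL,\rrr_1,\rrr_2,\sss_1,\sss_2):=
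\max\{\sss_1\rho,\ \gamma_u+\tfrac12\rrr_2,\ \gamma_z\}
\end{equation}
is a maximum of polynomials without constant terms, so it is continuous and
vanishes at the origin. Since $J$ is rational, \eqref{eq:scales} allows
arbitrarily small parameters, and $\gamma\le\theta(\epsilon)$ can always be
achieved. We can now prove \cite[Theorem~2]{KSH}.

\begin{thm}\label{thm:main}
Assume H1, H2, H4, the bounds \eqref{eq:M} and \eqref{eq:range}, and
Assumption~\ref{asm}. Take any conversion and any parameters that satisfy
\eqref{eq:scales}, \eqref{eq:U}, and
$\gamma(\LLL,\rrr_1,\rrr_2,\sss_1,\sss_2)\le\theta(\epsilon)$. Then the loop
of \eqref{eq:plant} and \eqref{eq:encrypted} satisfies
$\|u(t)-u'(t)\|\le\epsilon$ for all $t\in\N_0$.\hfill$\square$
\end{thm}

{\it Proof:}
Abbreviate $\theta=\theta(\epsilon)$, $\eta=\eta(\epsilon)$, and
$a=\rrr_1\sss_1$, and note that $\theta\le\eta$. A small residual in the state
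can be absorbed into a perturbation:
\begin{equation}\label{eq:absorb}
\begin{aligned}
&\text{if } d_a(\cc,T\xi)\le(1+\|R\|)\theta,\\
&\text{then } d_a(\cc,T(\xi+e))=0\text{ for some }\|e\|\le\eta.
\end{aligned}
\end{equation}
Indeed, take $e=T'(\LLL a\mu-T\xi)$ with $\mu$ the nearest representative.

We show by induction on $t$ that $e_0$ and $e_x(\tau),e_u(\tau)$, $\tau<t$,
can be chosen with norms at most $\eta$ so that \eqref{eq:given}, in closed
loop, produces the same inputs $u(0),\dots,u(t-1)$ as \eqref{eq:encrypted}, and
\begin{equation}\label{eq:invariant}
d_a(\zz(t),Tx(t))=0.
\end{equation}
For $t=0$, Lemma~\ref{lem:rules}(a) gives
$d_a(\zz(0),Tx_0)\le\sss_1\rho\le\theta$, and \eqref{eq:absorb} supplies $e_0$.

Suppose the claim holds at time $t$. The plant has received the same inputs
in both loops, so they share $w(t)$. Put $\hat u:=Hx(t)+Jw(t)$. Apply
Assumption~\ref{asm} to the perturbations chosen so far, together with an
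arbitrary $e_u(t)$ of norm at most $\eta$ and zeros for all the others. It
yields $\|x(t)\|,\|w(t)\|\le M+\epsilon$ and, for every $\xi\in\R^m$,
\begin{equation}\label{eq:near}
\|\xi-\hat u\|\le\eta\quad\Longrightarrow\quad\|\xi-u'(t)\|\le\epsilon.
\end{equation}

\emph{Output.} We have $\hat u=H'Tx(t)+Jw(t)$. Apply
Lemma~\ref{lem:rules}(c) to $H'$ with $\delta=0$ and to $J$ with
$\delta=\rho$, as \eqref{eq:invariant} and Lemma~\ref{lem:rules}(a) permit.
Adding the results by Lemma~\ref{lem:rules}(b) gives
$d_{a\sss_2}(\uu(t),\hat u)\le\gamma_u$. So some $\mu\equiv\Dec(\uu(t))$ has
$\|\LLL a\sss_2\mu-\hat u\|\le\gamma_u\le\eta$. By \eqref{eq:near},
\eqref{eq:range}, and \eqref{eq:U}, this $\mu$ lies in $U$, and hence
$v(t)=\LLL a\sss_2\mu$. Therefore
$$\|v(t)-\hat u\|\le\theta,\qquad
\|u(t)-\hat u\|\le\gamma_u+\tfrac12\rrr_2\le\theta.$$
Set $e_u(t):=u(t)-\hat u$, so that both loops apply the same input at time
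$t$. By \eqref{eq:near}, we have $\|v(t)\|\le M+\epsilon$ and the desired
bound $\|u(t)-u'(t)\|\le\epsilon$.

\emph{State.} In the same way, apply Lemma~\ref{lem:rules} to $F'$ with
$\delta=0$ and to $S$ with $\delta=\rho$, to obtain
$$d_a\big(\zz(t+1),F'Tx(t)+S[w(t);v(t)]\big)\le\gamma_z\le\theta.$$
By \eqref{eq:identity} and $\|v(t)-\hat u\|\le\theta$, it follows that
$$d_a\big(\zz(t+1),T(Fx(t)+Gw(t))\big)\le(1+\|R\|)\theta.$$
Now \eqref{eq:absorb} supplies $e_x(t)$ for which \eqref{eq:invariant} holds
at time $t+1$. This completes the induction.\hfill$\blacksquare$

\begin{rem}\label{rem:strength}
No parameter choice allowed in \cite[Theorem~2]{KSH} is lost. The set $U$ used
there satisfies \eqref{eq:U}, with an extra margin of $\rrr_2/2$. Moreover,
let $\beta_u,\beta_z,\gamma_1,\gamma_2$ be the quantities that define
$\gamma$ in the proofs of \cite[Proposition~6 and Theorem~2]{KSH}. Expanding
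$\rho$ shows that the three entries of \eqref{eq:gamma} equal
\begin{gather*}
\tfrac12\rrr_1\sss_1+\LLL\rrr_1\sss_1\DE,\qquad
\beta_u+\LLL\rrr_1\sss_1\sss_2\gamma_2,\\
\beta_z+\LLL\rrr_1\sss_1\gamma_1-\tfrac{p+m}{4}\rrr_2\sss_1.
\end{gather*}
The function $\gamma$ of \cite{KSH} is the largest of the three first terms
plus the largest of the three second terms, so it is at least
\eqref{eq:gamma}.\hfill$\square$
\end{rem}

\begin{rem}
The invariant \eqref{eq:invariant} accounts for the brevity of the argument.
It refers to the state of \eqref{eq:given}, so stability need not be
transferred to new coordinates, as it is in \cite[Proposition~4]{KSH}. It is
a congruence, so a wrap-around of the encrypted state does not disturb it,
and no systems over $\Z$ and $\Z_q$ have to be compared, as they are in
\cite[Lemmas~2 and~3, Theorem~1]{KSH}. Finally, one distance measures both
rounding and encryption errors, so the argument of
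\cite[Propositions~5 and~6]{KSH} need not be made first without the latter
and then repeated with them.\hfill$\square$
\end{rem}

The case of additively homomorphic encryption \cite[Corollary~1]{KSH} needs
no further work.

\begin{cor}
If the multipliers in \eqref{eq:encrypted} are left unencrypted, then
Theorem~\ref{thm:main} holds with H3 in place of H4 and with
$\DM=0$.\hfill$\square$
\end{cor}

{\it Proof:}
H4 is used only through \eqref{eq:matmult}. For unencrypted multipliers, H2
and H3 give the same relation with $\Delta=0$.\hfill$\blacksquare$

It was observed in \cite{Kim23} that a rational conversion with an integer
output matrix avoids the rounding of matrices. The conversion of
Lemma~\ref{lem:conversion} has the same benefit.

\begin{cor}\label{cor:exact}
Use the conversion of Lemma~\ref{lem:conversion}, let $\sss_2=1$, and let
$1/\sss_1$ be a common denominator of the entries of $S$ and $J$. Then
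Theorem~\ref{thm:main} holds without \eqref{eq:M}, and with the middle terms
of $\gamma_u$ and $\gamma_z$ deleted.\hfill$\square$
\end{cor}

{\it Proof:}
The bound $M$ is used only in the middle term of Lemma~\ref{lem:rules}(c),
which is now absent for all four matrices.\hfill$\blacksquare$

\section{Numerical Example}\label{sec:example}

We carry out Lemma~\ref{lem:conversion} for the two-output controller with
$$F=\mathrm{diag}\big(\tfrac12,-\tfrac12,\tfrac32\big),\qquad
H=\begin{bmatrix}1&1&0\\0&1&1\end{bmatrix}.$$
Here $(c_1,c_2,c_3)=(-\frac32,-\frac14,\frac38)$, so $F$ is not similar to an
integer matrix. The recursion gives
$$H_1=\begin{bmatrix}-1&-2&0\\0&-2&0\end{bmatrix},\qquad
H_2=\frac14\begin{bmatrix}-3&3&0\\0&3&-1\end{bmatrix}.$$
Integer row reduction of $[H_0;H_1;H_2]$ produces the matrix $T$ below, and
\eqref{eq:conversion} holds with
\begin{gather*}
T=\frac14\begin{bmatrix}1&-1&0\\0&1&1\\0&0&4\end{bmatrix},\qquad
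F'=\begin{bmatrix}0&0&0\\1&0&0\\1&0&1\end{bmatrix},\\
R=\frac18\begin{bmatrix}1&0\\-2&3\\-2&4\end{bmatrix},\qquad
H'=\begin{bmatrix}4&8&-2\\0&4&0\end{bmatrix}.
\end{gather*}
If $G$ and $J$ are integer, the scale factors $\sss_1=1/8$ and $\sss_2=1$
meet the requirements of Corollary~\ref{cor:exact} for every $\epsilon$.

\section{Conclusion}\label{sec:conclusion}

We have reproved the theorem of Kim, Shim, and Han for their controller and
under their assumptions. A lattice basis provides the integer state matrix.
One induction then shows that the encrypted loop applies the same inputs as
the given loop with small perturbations, and the performance bound follows
from closed-loop stability.

\end{document}
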